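# Exact Slack Thresholds for Reallocating Unit Tasks with Equal Windows on Several Processors

Claude

*Autonomous unpublished manuscript*

## Keywords

Online problems, scheduling, reallocation, multiple processors, lower bounds

## Abstract

Unit tasks are inserted into and deleted from a schedule on $p\ge2$ identical processors. All time windows have the same length $c$. After every operation the instance is $\varepsilon$-slack, meaning that it would be feasible with tasks of length $1+\varepsilon$.

We find the exact slack $\theta(c)$ at which the number of rescheduled tasks stops depending on the number $n$ of tasks. If $\varepsilon<\theta(c)$, every allocator can be forced to reschedule $\Omega(n/p)$ tasks per operation. If $\varepsilon>\theta(c)$, an allocator that knows $c$ and $\varepsilon$ needs only a number bounded in terms of $p$, $c$ and $\varepsilon$. The threshold is independent of $p$, equals $1/(4c-1)$ for integers $c\ge2$, and has maximum $1/3$. This gives a negative answer to the question of Lim, Gilbert and Lim whether slack $1/(4p-1)$ suffices.

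We also find the exact threshold for repairing an arbitrary schedule after one insertion. For integers $c\ge5$ it is $1/(3c+3)$, which is strictly larger. Between the two thresholds, some schedules take linear cost to repair, but an allocator can avoid them forever. The cases where $\varepsilon$ equals a threshold are left open.

## 1 Introduction

A schedule with some room to spare ought to absorb a new request with only a few changes. Lim, Gilbert and Lim [1] proved this for one processor, unit tasks and windows of equal length. There any positive slack gives a constant number of changes per insertion.

They also showed that the statement fails on $p\ge2$ processors when the slack is below $1/(4p-1)$. Their example uses the shortest possible windows, so one might hope that more processors or longer windows remove the obstruction. We show that more processors do not change the slack required. Longer windows reduce it, but never to zero, and we compute it for every window length.

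## 2 The multi-processor reallocation problem

There are $p\ge2$ identical processors. Each task has a real **release** $r$ and a window $[r,r+c]$. A **solution** gives each task a processor and a unit slot within its window, with no overlap on any processor. Tasks are inserted and deleted one at a time, and an **allocator** must hold a solution after each operation. A **reallocation** is a change in the slot or processor of an existing task.

A **$g$-solution** is a solution with slots of length $g$. An instance is **$\varepsilon$-slack** iff it has a $\gamma$-solution, where $\gamma=1+\varepsilon$. Throughout, $0<\varepsilon\le c-1$, since no task fits at larger slack.

Our allocators know $c$ and $\varepsilon$, and assume that the instance is $\varepsilon$-slack after every operation. We count reallocations only, not running time. An **insert state** is an instance together with a solution for all its tasks but one. To **solve** it is to turn that partial solution into a solution.

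The word **bounded** and the symbols $O$ and $\Omega$ hide dependence on $c$ and $\varepsilon$ only.

## 3 Main results

Define

$$\theta(c)=\max_{k\ge1}\min\left\{\frac1{4k-1},\frac{2k+1-2c}{2k-1}\right\},$$

$$\theta^*(c)=\max\left\{\theta(c),\ \max_{k\ge2}\min\left\{\frac1{3k},\frac{k-c}{k}\right\},\ \max_{k\ge3}\min\left\{\frac1{3k-1},\frac{k-c}{3k}\right\}\right\},$$

where $k$ ranges over integers. Both functions are positive and continuous. Both are at most $1/3$, with equality exactly when $c\le4/3$. For integers $c\ge2$,

$$\theta(c)=\frac1{4c-1},\qquad\theta^*(c)=\frac1{\min(4c-1,\,3c+3)}.$$

**Theorem 1 (Threshold).**

1. If $\varepsilon<\theta(c)$ and $n/p$ is large enough, some operation sequence keeps the instance $\varepsilon$-slack with at most $n$ tasks and forces $\Omega(n/p)$ reallocations per operation on average. This holds even if the sequence is known in advance.
2. If $\varepsilon>\theta(c)$, some allocator makes $O(p2^p)$ reallocations on each insertion or deletion, provided that the instance remains $\varepsilon$-slack.

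**Theorem 2 (Generic Threshold).** Consider insert states whose instance, including the new task, is $\varepsilon$-slack.

1. If $\varepsilon<\theta^*(c)$ and $n/p$ is large enough, some such state with at most $n$ tasks needs $\Omega(n/p)$ reallocations.
2. If $\varepsilon>\theta^*(c)$, every such state can be solved with $O(p)$ reallocations, all within a bounded distance of the new window.

**Theorem 3 (Many Processors).** If $\varepsilon>\theta^*(c)$, some allocator makes $O(1)$ reallocations per insertion and none on deletion, provided that the instance remains $\varepsilon$-slack. The bound is independent of $p$. If $\varepsilon>1/3$, it is also independent of $c$.

Thus, over all window lengths, the critical slack is $1/3$ for every $p\ge2$. Theorem 1 with $c=1+\varepsilon$ rules out every smaller slack, and Theorem 3 handles every larger one.

## 4 Related work

Bender et al. [2] introduced the problem. For integer windows of arbitrary lengths and a sufficiently large constant slack, they obtained $O(\log^*n)$ reallocations on any number of processors.

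The closest work is [1]. Its single-processor allocator FA handles equal windows. It makes no reallocations on deletion, and at most $\max(2\log_{1+\varepsilon/2}(14/\varepsilon^2)+34/\varepsilon+6,\,14)$ on a feasible insertion into an $\varepsilon$-slack instance. For $p$ processors, [1] proves an $\Omega(n/p)$ lower bound when $\varepsilon<1/(4p-1)$ and $c=1+\varepsilon$. It gives a reduction to one processor for $\varepsilon>2(p-1)/(p+1)$, and leaves the range in between open. It also raises the distinction between solving every insert state and avoiding the bad ones. We use FA only for the last sentence of Theorem 3.

With $c=1$ and no slack, the problem is to maintain a $p$-colouring of a unit interval graph. One spare colour allows $O(p^2)$ recolourings per operation [3]. Without it, Bosek and Zych-Pawlewicz [4] proved a linear lower bound. They also join two cyclic colourings by permuting colours wherever an extra interval would fit. Our crossings follow that idea, although the room for them has to be made by shifting tasks.

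Theorem 3 uses the idea of Sanders, Sivadasan and Skutella [5] that, once there are boundedly many processor configurations, a small change in demand need affect only a few processors.

## 5 Summary

Dealing the tasks out cyclically in order of release divides them into $p$ lanes, each of which fits on one processor. The difficulty is to decide which processor serves which lane. Two lanes can exchange processors wherever both can pause at the same moment. Where they cannot, we call them locked.

Section 7 constructs three families of locked patterns, one for each term of $\theta^*$. The first has odd period, so removing one period forces a change on one whole side of the schedule. The other two have even period and give only bad insert states.

Section 8 builds the allocators from two structural facts, which are proved in Section 9. Above $\theta^*$, no lock is long. Above $\theta$, every long lock has a locally recognizable leading lane. The allocator can then give the leading lanes the lowest-numbered processors, and this convention keeps distant parts of the schedule compatible.

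## 6 Definitions

### 6.1 Preliminaries

Rank the tasks so that $r_1\le\dots\le r_n$, breaking ties by a fixed order. Write $\operatorname{span}(a,b)=r_b+c-r_a$. A **lane** is a residue class of ranks modulo $p$. The next two facts are essentially in [1].

**Lemma 4 (Ordering).** Take any set of tasks in a solution. Redistributing their slots, with the processors attached, in order of rank gives a solution.

*Proof.* If the earlier of two windows holds the later slot, then both slots lie in both windows and may be swapped. ∎

**Lemma 5 (Leftmost).** A $g$-solution exists iff $\operatorname{span}(i,i+jp)\ge(j+1)g$ for all $i$ and all $j\ge0$. In that case one is obtained by giving each lane its own processor and using the start times

$$\sigma_i=\max_{j\ge0}\,(r_{i-jp}+jg).$$

*Proof.* Among $jp+1$ tasks, some processor receives $j+1$, so the condition is necessary. Conversely, it gives $r_i\le\sigma_i\le r_i+c-g$, and always $\sigma_{i+p}\ge\sigma_i+g$. ∎

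For the upper bounds we extend the ranks to all integers by adding imaginary tasks before and after the real ones. Their windows are disjoint from all other windows, and they are dropped from every schedule we produce.

### 6.2 Pairs and blocks

A **pair** is a nondecreasing sequence $(r_i)_{i\in\mathbb Z}$ such that

$$\operatorname{span}(a,b)\ge\left(\tfrac{b-a}2+1\right)\gamma\quad\text{whenever }b-a\ge0\text{ is even}.$$

Any two lanes of an $\varepsilon$-slack instance, merged and renumbered, form a pair.

In a pair, an index interval $[a,b]$ has **length** $b-a$. An **edge** is an interval of length $1$. A **block** is an interval of odd length with

$$\operatorname{span}(a,b)<(b-a+3)/2.$$

So a block consists of $2j$ tasks confined to less than $j+1$ time units. It **covers** the edges $[i,i+1]$ inside it for which $i-a$ is even.

A pair is **locked on** a time interval $J$ iff every edge $[i,i+1]$ with $[r_i,r_{i+1}]\cap J\ne\varnothing$ is covered by some block.

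A covered edge has $r_{i+1}-r_i<c$. Otherwise the covering block would satisfy

$$\operatorname{span}(a,b)\ge\operatorname{span}(a,i)+\operatorname{span}(i+1,b)\ge(b-a+3)/2.$$

Hence a lock that is long in time contains many consecutive covered edges. Also, no imaginary task lies in a block.

## 7 Lower bounds

Consider the following conditions on a real number $x$.

- $(O_k)$, for $k\ge1$: $\ (4k-1)x<1$ and $c<k+\frac12-(k-\frac12)x$.
- $(E_k)$, for $k\ge2$: $\ 3kx<1$ and $c<k(1-x)$.
- $(F_k)$, for $k\ge3$: $\ (3k-1)x<1$ and $c<k(1-3x)$.

Then $x<\theta(c)$ iff some $(O_k)$ holds, and $x<\theta^*(c)$ iff some $(O_k)$, $(E_k)$ or $(F_k)$ holds.

### 7.1 A hard operation sequence

*Proof of Theorem 1(1).* Let $(O_k)$ hold at $\varepsilon$. Put $q=2k-1$ and $w=\max(c,k\gamma)$. The two inequalities of $(O_k)$ say exactly that $q\gamma/2+w<q+1$. Choose a bounded integer $M\ge2$ with

$$\frac{M+1}M\cdot\frac{q\gamma}2+w<q+1.$$

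A **cluster at $x$** consists of $q$ windows, with releases

$$\max(x,\ x+j\gamma/2+\gamma-c),\qquad 0\le j<q.$$

All of them lie in $[x,x+w]$. Window $j$ contains the slot of length $\gamma$ starting at $x+j\gamma/2$.

Let $I$ have $2N+M$ clusters at spacing $q\gamma/2$: there are $N$ on the left, $M$ in the middle and $N$ on the right. Go through all the windows in order, giving them alternately $\lceil p/2\rceil$ and $\lfloor p/2\rfloor$ tasks.

Form $I'$ by removing a middle cluster whose first and last windows have $\lceil p/2\rceil$ tasks, and spacing the other middle clusters evenly between the left and right parts. The spacing there becomes $\frac{M+1}M\cdot\frac{q\gamma}2$.

In both instances, the indicated slots of length $\gamma$ overlap only for equal or consecutive windows. Two consecutive windows have at most $p$ tasks. So both instances are $\varepsilon$-slack.

Two consecutive clusters lie in an interval shorter than $q+1$, so any processor receives at most $q$ of their tasks. They have $pq$ tasks in total, except that one such pair in $I'$ has $pq-1$ when $p$ is odd.

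Take any solutions of $I$ and $I'$. At least $p-1$ processors receive exactly $q$ tasks from every two consecutive clusters in both solutions. On such a processor, the counts from successive clusters alternate between $z$ and $q-z$ for some $z$. These two numbers differ because $q$ is odd.

The middle parts of $I$ and $I'$ differ by one cluster. So this processor's counts in the two solutions differ on all the left clusters or on all the right clusters. Moving one task changes at most two counts. At least $(p-1)N/2$ tasks therefore change processor.

We can pass between $I$ and $I'$ in $O(p)$ operations by deleting one middle part and then inserting the other. Every intermediate instance is a subset of $I$ or $I'$. Taking $N=\Theta(n/p)$ and alternating sufficiently often proves the claim. ∎

### 7.2 Hard insert states

**Lemma 6 (Patterns).** If $\varepsilon<\theta^*(c)$, there is a pair in which every edge is covered by a block of bounded length. It has strictly increasing times $\sigma_i$ such that $\sigma_{i+2}=\sigma_i+\gamma$ and window $i$ contains $[\sigma_i,\sigma_i+\gamma]$.

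*Proof.* Under $(O_k)$, take the windows of clusters at spacing $q\gamma/2$. Every two consecutive clusters form a block. Since $q$ is odd, these blocks cover all edges.

In the other cases choose $\alpha$ and $\rho$ as follows.

- Under $(E_k)$, take $2k\varepsilon<\alpha=\rho<\min(1-k\varepsilon,\ k\gamma-c)$.
- Under $(F_k)$, take $2k\varepsilon<\alpha$ and $\alpha+k\varepsilon<\rho<\min(\gamma,\ k-c)$.

Set $\sigma_{2j+1}=j\gamma$ and $\sigma_{2j+2}=j\gamma+\alpha$. Put

$$r_1=0,\quad r_2=\alpha,\quad r_{2k-1}=k\gamma-c,\quad r_{2k}=k\gamma+\alpha-c.$$

For $3\le i\le2k-2$, let $r_i$ be the point of $[\sigma_i+\gamma-c,\sigma_i]$ nearest to $\rho$. Extend by $r_{i+2k}=r_i+k\gamma$. The sequence is nondecreasing because $\alpha\le\rho<\min(\gamma,k\gamma-c)$, and the windows contain the required slots.

The interval $[2,4k-1]$ has span $2k\gamma-\alpha<2k$. It is therefore a block, and its translates by the period cover all edges $[i,i+1]$ with $i$ even.

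Under $(E_k)$, the interval $[1,2k]$ is a block, since its span is $k\gamma+\alpha<k+1$. Under $(F_k)$, both $[1,2k-2]$ and $[3,2k]$ are blocks, since

$$\operatorname{span}(1,2k-2)\le\max(\rho+c,\ (k-1)\gamma+\alpha)<k,$$

$$\operatorname{span}(3,2k)\le k\gamma+\alpha-\rho<k.$$

In either case the translates cover all edges with $i$ odd. ∎

*Proof of Theorem 2(1).* Take windows $1,\dots,N$ of this pattern, where $N=\Theta(n/p)$. Give each odd window one task and each even window $p-1$ tasks. The times $\sigma_i$ show that this instance is $\varepsilon$-slack. Below we ignore a bounded number of indices at each end.

List the slots of any solution by start time. Cut the list into groups $G_1,G_2,\dots$ of sizes alternately $1$ and $p-1$. By Ordering, $G_i$ lies in window $i$. Slots that are $p$ apart in the list start at least $1$ apart.

Fix a block $[a,b]$ covering $[i,i+1]$, and put $f_i=r_a+(i-a)/2+1$. The first slot of $G_i$ starts no earlier than $f_i-1$, and the first slot of $G_{i+2}$ no earlier than $f_i$. The last slot of $G_{i+1}$ starts no later than

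$$r_b+c-1-(b-i-1)/2<f_i.$$

This has two consequences.

- The $p$ slots of $G_i\cup G_{i+1}$ pairwise overlap. So all the odd groups use the same processor.
- The group $G_i$ consists of the slots starting in $[f_{i-2},f_{i-1})$, an interval that does not depend on the solution.

Now start every task at its time $\sigma_i$, with the odd tasks on processor $1$. Remove an odd task in the middle, and exchange processors $1$ and $2$ for all later tasks. This is an insert state.

In any solution, an unmoved odd task $i$ still occupies $G_i$. Since all odd groups share a processor, unmoved odd tasks cannot occur on both sides of the middle. Hence $\Omega(N)$ tasks move. ∎

## 8 Allocators

Let $e=\theta(c)$ for Theorem 1 and $e=\theta^*(c)$ for Theorem 2. Then $e<\varepsilon\le c-1$, which forces $e<1/3$. Put $g=1+e$ and $\delta=\varepsilon-e$. Let $\sigma$ be the leftmost $g$-solution of Lemma 5, used with unit slots.

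The time $\sigma_i$ depends only on tasks released within a bounded distance of $r_i$. Indeed, term $j$ can attain the maximum only if $j\gamma-c\le r_i-r_{i-jp}\le jg$, and then $j\le c/\delta$.

Section 9 proves the following three lemmas for a sufficiently large bounded $R$.

**Lemma 7 (Crossing).** Suppose two lanes are not locked on $J$. Their slots can be shifted from $\sigma$ so that some time is interior to none of them, while each lane stays ordered, non-overlapping and within its windows. That time, and the old and new positions of all shifted slots, lie within distance $R$ of $J$.

To **cross** the lanes is to make these shifts and exchange their processors from that time on. Two crossings do not interfere if they involve disjoint pairs of lanes or disjoint ranges of time.

**Lemma 8 (No Long Locks).** If $e=\theta^*(c)$, no pair is locked on a time interval of length $2R$.

**Lemma 9 (Labels).** If $e=\theta(c)$, then at each time $y$ every lane can be labelled $0$ or $1$ so that the following hold.

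1. The labels depend only on the real tasks released within a bounded distance of $y$, and are unaffected by renaming the lanes.
2. If two lanes are locked on $[y-R,y'+R]$, where $y\le y'$, then they have different labels at $y$. Moreover, each has the same label at $y'$ as at $y$.

Every cycle is a product of two reflections. So every permutation is a product of two involutions that preserve its cycles as sets. Each involution can be carried out by crossing disjoint pairs, provided that those pairs are not locked.

### 8.1 Solving an arbitrary insert state

We move gradually from the old start times to $\sigma$ on both sides of the new task, and then reconcile the processors in the middle.

*Proof of Theorem 2(2).* Let the new task have rank $i_0$ and release $0$. Let $s_i$, for $i\ne i_0$, be the old start times in increasing order. Put $T=5R+2c+2$ and $T'=T+c+cg/e$.

**Sorting part.** Apply Ordering to the tasks whose slots start in $[-T'-c,T'+c]$. Tasks in earlier slots have releases below $-T'-c$, and tasks in later slots have releases above $T'$. So every task $i$ released in $[-T'-c,T']$ now occupies slot $s_i$. This includes every $i$ with $|s_i|<T'$. We will change no other old slot.

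**Shifting part.** Let $u(y)=(e/g)\max(0,|y|-T)$. Set $h_{i_0}=\sigma_{i_0}$. For $i\ne i_0$, let $h_i$ be the point of

$$[\sigma_i-u(\sigma_i),\ \sigma_i+u(\sigma_i)]$$

nearest to $s_i$. It lies between $s_i$ and $\sigma_i$, so it is a valid start time for task $i$. We have $h_i=\sigma_i$ if $|h_i|\le T-c$. We have $h_i=s_i$ if $|h_i|\ge T'$ or $|s_i|\ge T'$.

We claim that $h_{i+p}\ge h_i+1$. Suppose first that both indices lie on the same side of $i_0$. Then $s_{i+p}\ge s_i+1$. Both ends of the displayed interval also advance by at least $1$, since $y\pm u(y)$ has slope at least $1/g$. The claim follows.

If instead $i\le i_0\le i+p$, then either the two windows do not overlap, or both lie in $[-2c,2c]$, where $h=\sigma$. So the claim holds in all cases.

**Crossing part.** Slots starting at or before $-T'$ keep their processors. Continue from left to right, giving each slot a free processor, up to start time $-T+c+1$. A free processor exists because each lane is non-overlapping.

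The slots running at that time belong to distinct lanes and distinct processors. Extend this correspondence to a bijection $\pi$ from lanes to processors. Working symmetrically from the right gives a bijection $\pi'$ at time $T-c-1$.

Between these two times $h=\sigma$, and we let the processors follow the lanes. Two involutions turn $\pi$ into $\pi'$. By Lemmas 7 and 8 we can carry them out with $J=[-4R,-2R]$ and $J=[2R,4R]$.

All changes lie in a bounded interval, which holds $O(p)$ tasks. ∎

### 8.2 Avoiding the bad states

Call a bijection from lanes to processors **sorted** for a labelling iff the lanes labelled $0$ receive the lowest-numbered processors.

Call the multiples of $10R$ **probes**, and divide them into **periods** of $3\cdot2^p+1$ consecutive probes. Every period contains four probes with the same labelling.

**Algorithm 10 (CA).** The checkpoint allocator maintains the following.

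- For each period, it keeps four probes $y_1<y_2<y_3<y_4$ with a common labelling $\tau$, and a bijection $\pi$ sorted for $\tau$. At the **checkpoint** $y_3+5R$, the lanes use the processors given by $\pi$.
- Between consecutive checkpoints, it keeps crossings that turn the first bijection into the second.
- Every slot not shifted by a crossing starts at its time $\sigma_i$.

Initially all bijections are equal and there are no crossings. On inserting or deleting a task with release $r$, it does the following.

1. Update $\sigma$, and rename the lanes to the right of $r$ to account for the shift in ranks.
2. Choose new probes and bijections for the periods within a sufficiently large bounded distance of $r$.
3. Rebuild the crossings that join these periods' checkpoints to their neighbours.

*Proof of Theorem 1(2).* We first show that the crossings exist. Let consecutive periods have data $(y_j,\tau,\pi)$ and $(y_j',\tau',\pi')$. Suppose $\tau$ has $z$ zeros and $\tau'$ has $z'$ zeros. The sets

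$$X=\{A:\tau'(A)=0,\ \pi(A)>z'\},\qquad Y=\{A:\tau'(A)=1,\ \pi(A)\le z'\}$$

have equal size. If $z'\ge z$, every lane in $X$ has changed label. If $z'\le z$, every lane in $Y$ has changed label.

By Labels, no lane in $X$ is therefore locked with a lane in $Y$ on $[y_4-R,y_1'+R]$. Match $X$ with $Y$ and cross the matched lanes. The resulting bijection is sorted for $\tau'$.

It differs from $\pi'$ by a permutation that preserves $\tau'$. Write this permutation as two involutions that preserve $\tau'$. Lanes with equal labels are locked on neither $[y_2'-R,y_2'+R]$ nor $[y_3'-R,y_3'+R]$, so the involutions can be carried out there. The three rounds of crossings occupy disjoint ranges of time, all at least $3R$ from the checkpoints.

Beyond a bounded distance from $r$, an operation changes neither $\sigma$ nor the labels, and it only renames the lanes. So all retained bijections and crossings remain valid. Changes are confined to $O(1)$ periods, each holding $O(p2^p)$ tasks. ∎

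### 8.3 Removing the dependence on $p$

*Proof of Theorem 3.* For an integer $D$, round releases up to multiples of $1/D$ and use the window length $c'=(\lfloor cD\rfloor-1)/D$. Each new window lies inside the old one, and spans decrease by at most $3/D$. By Lemma 5 the rounded instance is $(\varepsilon-3/D)$-slack. By continuity, choose $D$ so that $\varepsilon-3/D>\theta^*(c')$.

Maintain a solution $S$ of the rounded instance with start times on this grid. On an insertion, obtain $S'$ from Theorem 2(2) and round its start times down to the grid. It remains a solution, and differs from $S$ only near the new window.

For each processor $P$, form a vector $v_P$ indexed by the nearby rounded releases. Each entry is the number of tasks with that release on $P$ in $S'$, minus the number in $S$. After translating the new release to $0$, these vectors come from a fixed finite set. Their sum is the unit vector of the new release.

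Choose a smallest set $K$ of processors whose vectors have this same sum. Dickson's lemma states that every antichain in $\mathbb N^d$ is finite. So there are only finitely many minimal multisets with this sum, and $|K|$ is bounded.

Use the slots of $S'$ on $K$ and those of $S$ elsewhere. For each rounded release, $K$ then has exactly enough slots for its old tasks and the new task. Only nearby tasks on $K$ move, and there are $O(1)$ of them.

Now let $\varepsilon>1/3$. Choose $D$ with $\varepsilon-3/D>1/3$, independently of $c$. For $c\le16$ there are finitely many values of $c'$, so the bound is uniform.

For $c>16$ we adapt the reduction in [1]. Run FA on one processor, with tasks of length $1/p$ and windows $[r,r+c-2]$. Any $N$ tasks with original span $x\ge16$ satisfy $N\le3px/4$, and hence

$$\frac76\cdot\frac Np\le\frac{7x}8\le x-2.$$

By the one-processor case of Lemma 5, this instance is $\frac16$-slack. So FA makes an absolutely bounded number of reallocations per insertion. When FA starts a task at $s$, run the real task at $\lceil s\rceil$ on a free processor. This slot lies in the original window, and at most $p$ tasks receive it. ∎

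## 9 Locked pairs

We keep $e$, $g$ and $\delta$ from Section 8. Indices now refer to a single pair.

### 9.1 Crossing

*Proof of Lemma 7.* Take an uncovered edge $[i,i+1]$ and a time $y\in J\cap[r_i,r_{i+1}]$. Put

$$F=\sup_{h\ge0}\,(r_{i-2h}+h+1),\qquad G=\inf_{h\ge0}\,(r_{i+1+2h}+c-1-h).$$

That the edge is uncovered says exactly that $F\le G$. The pair inequality gives $F\le r_i+c$ and $G\ge r_{i+1}$. Hence $y'=\max(y,F)$ lies in both $[F,G]$ and $[y,y+c]$.

Give task $j$ the following start time.

- For $j\le i$, use $\min(\sigma_j,\ y'-1-h)$, where $h=\lfloor(i-j)/2\rfloor$.
- For $j>i$, use $\max(\sigma_j,\ y'+h)$, where $h=\lfloor(j-i-1)/2\rfloor$.

The windows are respected. In the first case $y'-1-h\ge r_{i-2h}\ge r_j$, and the second case is symmetric. Consecutive starts in each lane are at least $1$ apart, and no slot has $y'$ in its interior.

Finally, $\sigma_j\le y'+c-1-hg$ in the first case, and $\sigma_j\ge y'-c+hg$ in the second. So a task moves only if $he<c$. Its old and new slots then lie within a bounded distance of $y$. ∎

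### 9.2 Chains of blocks

Put $m=2(c-g)>0$. Define the **drop** of an index interval by

$$d(a,b)=(b-a)g-2(r_b-r_a).$$

Drops are additive. Monotonicity, the pair inequality and the definition of a block give, respectively,

$$d(a,b)\le(b-a)g,\tag{1}$$

$$d(a,b)\le\begin{cases}m-(b-a)\delta&\text{if }b-a\text{ is even},\\ m+g-(b-a)\delta&\text{if }b-a\text{ is odd},\end{cases}\tag{2}$$

$$d(a,b)>m-1+(b-a+2)e\quad\text{for a block}.\tag{3}$$

For the odd case of (2), split off one edge and use (1). By (2) and (3), every block has length less than $3/e$.

Suppose $[a,b]$ and $[a',b']$ intersect, both have odd length, and $a-a'$ is odd. Then (2) gives

$$d(a,b)+d(a',b')=d(a,b')+d(a',b)\le2m.\tag{4}$$

Call an interval **deep** iff its drop exceeds $m$. By (2), a deep interval has odd and bounded length. By (4), intersecting deep intervals begin in the same lane.

At $x=e$, the negations of the second inequalities of $(E_k)$, $(O_k)$ and $(F_{k+1})$ are, respectively,

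$$m\ge2k-2-(2k+2)e,\tag{5}$$

$$m\ge2k-1-(2k+1)e,\tag{6}$$

$$m\ge2k-(6k+8)e.\tag{7}$$

Note that (6) implies (5).

**Lemma 11 (Overlap).** Suppose $ke<1$ and (5) holds. If $[a,b]$ and $[a',b']$ are blocks with $a'\le b$, then $b-a'\ge2k-3$.

*Proof.* By (1), (3) and (5), the length of any block exceeds $2k-3-2ke>2k-5$. Being odd, it is at least $2k-3$.

Suppose $b-a'\le2k-4$. Then $a<a'\le b<b'$, and $b'-a$ has the same parity as $b-a'$. For either parity, (1) and (2) give

$$d(a',b)+d(a,b')\le m+(2k-4)g.$$

The left side is the sum of the drops of the two blocks, which exceeds $2m-2+(4k-2)e$. This contradicts (5). ∎

Suppose every edge of $[U,V]$ is covered. Take a smallest family of blocks whose union, as real intervals, contains $[U,V]$. List it from left to right as $Z_t=[a_t,b_t]$ for $1\le t\le N$. By minimality, consecutive blocks intersect and nonconsecutive blocks are disjoint. Also $U<a_2$ and $b_{N-1}<V$.

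**Junction $t$** is the interval $[a_{t+1},b_t]$. Let $\lambda_t$ be its length rounded up to an even number. Among all smallest families, choose one with the fewest junctions of odd length, and call it a **chain**.

Call junction $t$ **light** iff

$$d(a_{t+1},b_t)\le m-1+(2\lambda_t+3)e.$$

From (1) and (2) we obtain three tests.

- Under (5), a junction of length $2k-3$ is light.
- Under (6), a junction of length $2k-2$ is light.
- A junction of even length $\lambda$ is light if $(2\lambda+3)e\ge1$.

**Lemma 12 (Chain).** Suppose $1\le s<t<N$ and all junctions strictly between $s$ and $t$ are light. Then $Q_{s,t}=[a_{s+1},b_t]$ has length less than $3/\delta$, and

$$d(Q_{s,t})>m-1+(\lambda_s+\lambda_t+3)e.$$

*Proof.* We first claim that, for $1<j<N$, the block $Z_j$ has length at least $\lambda_{j-1}+\lambda_j+1$. It consists of its two junctions and the gap $[b_{j-1},a_{j+1}]$, which has positive length. Since $Z_j$ has odd length, the claim can fail only if both junctions are odd and the gap is a single edge.

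In that case replace $Z_j$ by a block covering that edge. This gives another smallest family in which both junctions are even, contrary to our choice. The claim follows.

By (3), we now have $d(Z_j)>m-1+(\lambda_{j-1}+\lambda_j+3)e$. Sum over $s<j\le t$ and subtract the drops of the intervening junctions to obtain the stated inequality. The length bound then follows from (2). ∎

### 9.3 Above the generic threshold

*Proof of Lemma 8.* Here $e=\theta^*(c)$, so all the conditions of Section 7 fail at $e$. Choose $k\ge1$ with

$$3ke<1\le(3k+3)e.$$

Inequality (5) holds, by the failure of $(E_k)$ if $k\ge2$ and trivially if $k=1$. Take a chain for any run of covered edges. By Overlap, all its junctions have length at least $2k-3$.

Junctions of length $2k-3$ are light. So are those of even length at least $2k$, because $(4k+3)e\ge1$. Those of length $2k-2$ are light by the third test if $(4k-1)e\ge1$, and otherwise by the failure of $(O_k)$. Thus a junction that is not light has odd length and $\lambda\ge2k$.

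We claim that at most one junction is not light. Otherwise take two such junctions $s<t$ with only light ones between them. By Lemma 12, $Q_{s,t}$ is deep, so its length is odd.

Write junction $t$ as $[a,b]$. Take a block $X$ covering $[b,b+1]$ and a block $Y$ covering $[a-1,a]$. By Overlap and parity, $X$ begins at or before $b-(2k-2)$, and $Y$ ends at or after $a+(2k-2)$. So each has length $\ell\ge2k-1$.

Each of $X$ and $Y$ meets $Q_{s,t}$ and begins in the lane of $b$. The interval $Q_{s,t}$ ends at $b$, so it begins in the other lane. For each of the two blocks, (3), (4) and Lemma 12 therefore give

$$(\lambda_s+\lambda_t+\ell+5)e<2\le(6k+6)e.$$

The integer in parentheses on the left is even and at least $6k+4$. It must equal $6k+4$. Consequently

$$(3k+2)e<1,\qquad b-a=2k-1,\qquad X=[a+1,b+1],\qquad Y=[a-1,b-1].$$

By (2) and (3),

$$d(a,a+1)=d(a,b+1)-d(X)<1-(2k+1)e.$$

The same bound holds for $d(b-1,b)$, using $Y$.

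If $k\ge2$, the failure of $(F_{k+1})$ gives (7). Applying (1) to $[a+1,b-1]$, we get

$$d(a,b)<2-(4k+2)e+(2k-3)g\le m-1+(4k+3)e.$$

If $k=1$, the failure of $(O_1)$ gives (6), and

$$d(a,b)<1-3e\le m\le m-1+7e.$$

In both cases junction $t$ is light, a contradiction. This proves the claim.

The chain is therefore contained in its two end blocks and at most two intervals to which Lemma 12 applies. Its length is less than $6/e+6/\delta$. Each covered edge lasts less than $c$ in time, so every lock has bounded duration. ∎

### 9.4 Leaders

**Lemma 13 (Deep Intervals).** Let $e=\theta(c)$. There is a bounded $H$ such that an edge lies in a deep interval whenever all edges within $H$ indices of it are covered.

*Proof.* Choose $k\ge1$ with $(4k-1)e<1\le(4k+3)e$. Since $(O_k)$ fails, both (6) and (5) hold. Take a chain for the covered edges. By Overlap and the first two tests, every junction with $\lambda<2k$ is light.

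Mark the junctions with $\lambda\ge2k$, together with the first and last junctions. The intervals $Q_{s,t}$ for consecutive marks contain every block of the chain except possibly the end blocks. Each has length less than $3/\delta$.

Take $H>3/e+3/\delta+2$. Then the given edge lies in such an interval for which $s$ is not the first junction and $t$ is not the last. Thus $\lambda_s,\lambda_t\ge2k$, and Lemma 12 gives

$$d(Q_{s,t})>m-1+(4k+3)e\ge m.\qquad∎$$

*Proof of Lemma 9.* Suppose a pair is locked on $[y-R,y'+R]$, with $R$ large compared with $cH$. Every edge with an endpoint released in $[y-2c,y'+2c]$ then lies in a deep interval.

Deep intervals containing consecutive edges intersect. So all deep intervals that contain a task released in this range begin in the same lane. Call that lane the **leader**.

Say that $A$ **leads $B$ at $y$** iff the two lanes are locked on $[y-R,y+R]$ and $A$ is the leader. We have just shown that the leader cannot change along a lock.

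We next show that if $A$ is locked with both $B$ and $B'$ on $[y-R,y+R]$, then it leads both or neither. Exchanging $B$ and $B'$ if necessary, write the releases of $A,B,B'$ as $x_j,u_j,v_j$, where

$$x_j\le u_j\le v_j\le x_{j+1}.$$

For $\mu\in[0,1]$, let $B_\mu$ be an artificial lane with releases $(1-\mu)u_j+\mu v_j$. The pair inequalities are linear, so $A$ and $B_\mu$ form a pair.

A block from $x_h$ to $v_l$ remains a block when its last release decreases. A block from $u_h$ to $x_l$ remains a block when its first release increases. The first kind covers the edges from $A$ to $B_\mu$, and the second kind covers those from $B_\mu$ to $A$. Hence $A$ and $B_\mu$ are locked on $[y-R,y+R]$ for every $\mu$.

Fix a task of $A$ released within $2c$ of $y$. For each $\mu$ it lies in a deep interval. Deepness is a strict inequality, so the same index interval is deep for all nearby $\mu$. Whether $A$ is the leader is thus locally constant in $\mu$, and hence constant on $[0,1]$. This proves that $A$ leads both or neither.

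Now label a lane $0$ at $y$ iff it leads some lane at $y$. In every locked pair the leader has label $0$. The other lane leads no lane, by what we just proved, and has label $1$. This gives property 2.

Blocks and deep intervals have bounded span, and the deep intervals supplied by Lemma 13 are unions of blocks, so they contain only real tasks. This gives property 1. ∎

## 10 Open questions

We have not determined the cost of maintaining a solution at $\varepsilon=\theta(c)$, or of solving insert states at $\varepsilon=\theta^*(c)$.

Between the thresholds, CA makes $O(p2^p)$ reallocations and also reallocates on deletion. Can the dependence on $p$ be removed there, and can deletions be made free?

The proof of Theorem 3 does not give a useful constant. How fast must the cost grow as the slack decreases towards the threshold?
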